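\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\I}{\mathbb I}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bj}{\mathbf j}

\begin{document}
\title{Finite-sample coverage of the identified set in incomplete models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{LH} construct confidence regions for parametric incomplete models that cover each compatible parameter value in finite samples, under arbitrarily dependent selection. We strengthen this guarantee to simultaneous coverage of the whole identified set, which their regions can miss with probability one. The parameter space is arbitrary, and the distribution of the latent variables may be part of the parameter. We characterize the exact critical value, which reduces to theirs when there is a single candidate parameter. For an optimal-transport statistic with cost of order~$p$ and $d$-dimensional observations, we also give a closed-form critical value that is valid in every model. It is of order~$n^{-p/(d+p)}$ when~$p<d$. This rate is minimax optimal among all regions that cover the identified set when~$p$ is smaller than the dimension of the outcome, and for~$p=1$ the exponent~$1/(d+1)$ is optimal in all dimensions. The region is maximally consistent under exchangeability, also for composite and semiparametric hypotheses.

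\vskip10pt
\noindent\textit{Keywords}: Incomplete models, identified set, dependent selection, finite-sample inference, optimal transport, minimax testing.

\vskip5pt
\noindent\textit{JEL codes}: C12, C14, C57
\end{abstract}

\maketitle

\section*{Introduction}

This paper concerns structural models that specify a set of possible outcomes for each value of the covariates and of a latent variable, and say nothing about which outcome occurs. Games with multiple equilibria, as in \cite{Jov}, are the leading case. Since the selection among possible outcomes is unrestricted, it may be coordinated across observations, and the data may be strongly dependent even though the latent variables are independent. Typically, many parameter values can rationalize the distribution of the sample. They form the identified set.

The most general finite-sample result for these models is theorem~1 of \cite{LH}. It gives a confidence region that contains any one element of the identified set with probability at least~$1-\alpha$, under every selection mechanism, and it shows that this level is exact under a continuity condition. The latent distribution must be known up to finitely many parameters, and the authors leave semiparametric models for future work. Their guarantee is \emph{point coverage}, in the sense of \cite{IM}. The stronger requirement of \emph{set coverage} asks that the region contain the whole identified set with probability at least~$1-\alpha$. It is the guarantee needed to report bounds that contain the sharp bounds on a counterfactual, or to assert that none of the excluded values could have generated the data. \cite{HO} show its relevance for robust policy choice.

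Existing methods provide either set coverage or robustness to selection. \cite{CHT}, \cite{RS}, \cite{HMQ} and \cite{CCT} obtain asymptotic set coverage under random sampling or weak dependence, and \cite{HL} give finite-sample bounds under random sampling. \cite{EKS} and \cite{KZ19} allow unrestricted selection with finitely many outcomes, and control the probability of rejecting a given true hypothesis. The finite-sample procedures of \cite{KZ25}, \cite{GL} and \cite{BCK} also target point coverage. We know of no earlier finite-sample result on set coverage under unrestricted selection.

The two usual arguments do not deliver it. Under random sampling, one builds a confidence set for the distribution of one observation and keeps every parameter compatible with a member of that set. Under dependent selection, the empirical distribution need not be close to any fixed distribution. The argument of \cite{LH} instead bounds the test statistic by a function of the latent sample. However, different elements of the identified set rationalize the data with different latent samples, so that the bound holds on a different event for each of them. We give an example in which both of their regions cover the identified set with probability zero at every sample size.

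We obtain four results. The first is an exact critical value for set coverage. It is the worst case over all couplings of the Monte Carlo latent samples attached to finitely many parameter values. It requires no structure on the parameter space, and it gives back the theorem of \cite{LH} when that space is a single point.

The second result is a closed-form critical value for an optimal-transport statistic. It depends only on the sample size~$n$, the level~$\alpha$, the dimension~$d$ of an observation and the order~$p$ of the transport cost. In particular, it depends neither on the size of the parameter space nor on the distribution or dimension of the latent variables. Its order is
\begin{equation}\label{eq:rate}
r_n:=\begin{cases} n^{-p/(d+p)} & \text{if } p<d,\\ (\log n/n)^{1/2} & \text{if } p=d,\\ n^{-1/2} & \text{if } p>d.\end{cases}
\end{equation}
Third, the resulting region excludes every parameter whose transport criterion is of larger order than~$r_n$. It retains the consistency and maximal consistency properties in theorems~2 and~3 of \cite{LH}, and extends them to hypotheses with infinite-dimensional nuisance parameters.

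Fourth, no region with set coverage has a better rate when~$p$ is smaller than the dimension of the outcome, when~$p=d=1$, or when~$p>d$. For~$p=1$, the remaining cases are settled up to a logarithm. Thus, for~$p=1$ and~$d\geq3$, point coverage is compatible with the rate~$n^{-1/d}$, whereas set coverage forces the exponent~$1/(d+1)$. Covering the identified set costs one dimension.

Several of our tools come from elsewhere. The statistic is a version of that of \cite{LH}. The inequalities we test are those of \cite{BMM} and \cite{GH}, and \cite{EKS} use the fact that their sample versions are controlled by independent variables. Weighting dyadic sets by code length is a standard device in statistical learning; see \cite{SN}. The lower bound uses a Cantor-type construction in the spirit of the counterexamples to Sard's property in \cite{Whitney} and \cite{ABC}.

\subsubsection*{Notation and preliminaries}

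The spaces $\cY\subseteq\mathbb R^{d_Y}$, $\cX\subseteq\mathbb R^{d_X}$ and~$\cU$ are Polish. We write $W=(Y,X)$ and $d=d_Y+d_X$, where $d_X=0$ if there are no covariates. After applying a homeomorphism from~$\mathbb R$ to~$(0,1)$ to each coordinate if necessary, we assume $\cY\times\cX\subseteq\I:=[0,1]^d$. The norm~$|\cdot|$ is the maximum norm, and $a_+:=\max(a,0)$. The set~$\cP$ of Borel probabilities on~$\cY\times\cX$ carries the weak topology, $P_X$ is the covariate marginal of~$P$, and $\mathcal M(Q,P)$ is the set of couplings of~$Q$ and~$P$. The empirical distribution of $W_1,\ldots,W_n$ is~$\hat P_n$. We fix $\alpha\in(0,1)$ and $p\geq1$. Lower bounds on the probability of an event not known to be measurable refer to inner probability. Hoeffding's inequality states that an average of~$n$ independent variables, each with values in an interval of length~$l$, exceeds its mean by at least~$t\geq0$ with probability at most $\exp(-2nt^2/l^2)$.

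\subsubsection*{Overview}

Section~\ref{sec:model} sets out the model and the coverage requirement. Section~\ref{sec:inference} constructs the regions and states the four theorems. Section~\ref{sec:refine} treats root-$n$ power and discretization. All proofs are in appendices~\ref{sec:proofs} and~\ref{sec:lemmas}.

\section{Theoretical framework}\label{sec:model}

\subsection{Structural model}

The analyst observes outcomes~$Y$ and covariates~$X$, but not the latent variable~$U$. The parameter space~$\Theta$ is an arbitrary set. The following assumption is maintained throughout.

\begin{assumption}\label{ass:closed}
Each $\theta\in\Theta$ specifies a closed set $\Gamma(\theta)\subseteq\cY\times\cX\times\cU$ and a Borel probability~$Q_\theta$ on~$\cU$.
\end{assumption}

The set~$\Gamma(\theta)$ lists the admissible values of~$(Y,X,U)$, and~$Q_\theta$ is the distribution of~$U$. Closedness is also required by assumption~1 of \cite{LH}, as their proposition~3 shows.

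\subsection{Examples}

\begin{example}[Interval regression with unknown error distribution]\label{ex:interval}
Let $Y=bZ+U$, where~$Z$ is only known to lie between the observed bounds $X=(\underline Z,\overline Z)$. \cite{LH} take~$U$ to be normal. Here $\theta=(b,Q)$ and $Q_\theta=Q$, where~$Q$ is any distribution whose second moment is at most a given constant.
\end{example}

\begin{example}[Budget constraint]\label{ex:budget}
An agent with characteristics $X\in[0,1]^{d_X}$ picks an affordable bundle $Y\in[0,1]^{d_Y}$ by an unspecified rule. Her unobserved budget~$U$ is uniform on~$[0,1]$. The parameter is the cost function: $\Theta$ is the set of Lipschitz maps $\theta:\I\to[0,1]$ with $\theta(0,x)=0$ for all~$x$, and $\Gamma(\theta):=\{(y,x,u):\theta(y,x)\leq u\}$.
\end{example}

\begin{example}[Unknown frequency]\label{ex:freq}
There are no covariates, $U$ is uniform on~$[0,1]$, $\Theta=\{1,2,\ldots\}$, and $\Gamma(\theta):=\{(y,u)\in[0,1]^2:\theta y-u\in\mathbb Z\}$.
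\end{example}

\subsection{Target of inference}

We use the notion of compatibility in definition~1 of \cite{LH}.

\begin{definition}[Identified set]\label{def:id}
A sample distribution~$P^{(n)}$ on $(\cY\times\cX)^n$ belongs to~$\cP^{(n)}_\theta$ if a sample $(Y^{(n)},X^{(n)})\sim P^{(n)}$ can be coupled with a vector $U^{(n)}\sim Q_\theta^{\otimes n}$, independent of~$X^{(n)}$, so that $(Y_i,X_i,U_i)\in\Gamma(\theta)$ almost surely for all~$i$. The identified set is
\[
\Theta_I(P^{(n)}):=\{\theta\in\Theta:P^{(n)}\in\cP_\theta^{(n)}\}.
\]
\end{definition}

We write~$\cP_\theta$ for~$\cP_\theta^{(1)}$. Taking marginals and products of couplings shows that $\Theta_I(P^{\otimes n})=\{\theta:P\in\cP_\theta\}$, which is the usual sharp identified set. In general, each~$Y_i$ may depend on the entire latent sample.

\begin{definition}[Set coverage]
A region~$CR$ has \emph{set coverage} if $P^{(n)}\big(\Theta_I(P^{(n)})\subseteq CR\big)\geq1-\alpha$ for every sample distribution~$P^{(n)}$.
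\end{definition}

Set coverage implies point coverage. The converse fails, even for i.i.d.\ data and a critical value that is free of the parameter.

\begin{proposition}\label{prop:fail}
In example~\ref{ex:freq}, let the data be i.i.d.\ uniform on~$[0,1]$. For every~$n$, every~$\alpha$ and every choice of reference points, the exact and the parameter-free regions of \cite{LH}, with their recommended discrepancy, contain the identified set with probability zero.
\end{proposition}

\section{Finite-sample inference}\label{sec:inference}

We compare a statistic~$T_n(\theta)$ with an exact critical value and with a closed-form one. This gives the regions
\[
CR_n^\ast:=\{\theta:T_n(\theta)\leq c_n^\ast(X^{(n)})\},\qquad CR_n:=\{\theta:T_n(\theta)\leq\bar c_n\}.
\]

\subsection{Test statistic}

Let~$\bar\Gamma(\theta)$ be the closure of~$\Gamma(\theta)$ in~$\I\times\cU$. It adds no point of $\cY\times\cX\times\cU$. For $v=(u,x)\in\cU\times\cX$ and $w\in\I$, define the compact set of predictions and the discrepancy
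\[
G_\theta(v):=\{(y,x)\in\I:(y,x,u)\in\bar\Gamma(\theta)\},\qquad
\delta(v,w;\theta):=\min_{w'\in G_\theta(v)}|w-w'|^p,
\]
with $\delta:=1$ if $G_\theta(v)$ is empty. The transport criterion and the statistic are
\begin{equation}\label{eq:stat}
D_\theta(P):=\min_{\pi\in\mathcal M(Q_\theta\times P_X,P)}\int\delta(v,w;\theta)\,d\pi(v,w),\qquad T_n(\theta):=D_\theta(\hat P_n).
\end{equation}
This is the outcome-space statistic of \cite{LH}, with a cost of general order and with~$Q_\theta$ in place of a reference sample drawn from it. By lemma~\ref{lem:lsc}, $D_\theta$ is lower semicontinuous and vanishes exactly on~$\cP_\theta$.

\subsection{Critical values}

\subsubsection{Exact critical value}

Fix covariates $\bx\in\cX^n$, and write $T_n(\theta;\by,\bx)$ for the statistic at outcomes $\by\in\cY^n$.

\begin{definition}[Joint Monte Carlo latent samples]
A joint latent sample at~$\bx$ consists of a finite nonempty set $S\subseteq\Theta$ and jointly distributed vectors $\tilde U_\theta\sim Q_\theta^{\otimes n}$, $\theta\in S$, such that the set of common predictions
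\[
\tilde\cY_S:=\{\by\in\cY^n:(y_i,x_i,\tilde U_{\theta,i})\in\Gamma(\theta)\text{ for all }i\leq n,\ \theta\in S\}
\]
is almost surely nonempty.
\end{definition}

Define
\[
\tilde T_n(S):=\sup_{\by\in\tilde\cY_S}\max_{\theta\in S}T_n(\theta;\by,\bx),\qquad
\beta_n(c,\bx):=\sup\mathbb P\big(\tilde T_n(S)>c\big),
\]
where the last supremum is over all joint latent samples at~$\bx$, and is zero if there are none. For given~$S$, it is a multi-marginal transport problem. The exact critical value is
\[
c_n^\ast(\bx):=\inf\{c\in\mathbb R:\beta_n(c,\bx)\leq\alpha\}.
\]

\subsubsection{Closed-form critical value}

We set
\begin{equation}\label{eq:cbar}
\bar c_n:=\inf_{J=0,1,\ldots}\Bigg\{2^{-Jp}+\sqrt{\frac{\log(3/\alpha)+2^d(\log3)\sum_{j=0}^{J-1}2^{j(d-p)}}{2n}}\Bigg\}.
\end{equation}
Take $J=\lceil(\log_2n)/(d+p)\rceil$. Then, for $n\geq2$ and a constant~$C$ that depends only on~$(d,p)$,
\[
\bar c_n\leq Cr_n+\sqrt{\log(3/\alpha)/(2n)}.
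\]

This critical value comes from a family of inequalities. A \emph{labeled tree} is built from the root cube~$\I$ by labeling each cube ``in'', ``out'' or ``split'', and continuing with the~$2^d$ closed dyadic children of each cube that is split. A \emph{dyadic set} is the union~$A$ of the cubes labeled ``in'' in a finite labeled tree. Its length~$\ell(A)$ is the smallest number of nodes of such a tree. Let
\[
V_\theta(A;P):=P(A)-(Q_\theta\times P_X)\{v:G_\theta(v)\cap A\neq\varnothing\}
\]
be the excess of the probability of~$A$ over the probability that the model allows an observation in~$A$. Define
\[
\tau_n(A):=\sqrt{\frac{\ell(A)\log3+\log(1/\alpha)}{2n}},\qquad
CR_n^\dagger:=\{\theta:V_\theta(A;\hat P_n)\leq\tau_n(A)\text{ for all dyadic }A\}.
\]

\subsection{Valid and exact coverage of the identified set}

Let~$\mathcal L(\bx)$ be the set of sample distributions under which $X^{(n)}=\bx$ almost surely.

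\begin{theorem}[Exact set coverage]\label{thm:exact}
Let~$T_n(\theta)$ be given by~\eqref{eq:stat}, or be any finite nonnegative statistic that is lower semicontinuous in the sample for each~$\theta$. Then~$CR_n^\ast$ has set coverage, also conditionally on~$X^{(n)}$. Moreover, for all~$\bx$ and~$c$,
\begin{equation}\label{eq:exact}
\inf_{P^{(n)}\in\mathcal L(\bx)}P^{(n)}\Big(T_n(\theta)\leq c\text{ for all }\theta\in\Theta_I(P^{(n)})\Big)=1-\beta_n(c,\bx).
\end{equation}
Hence no critical value below~$c_n^\ast(\bx)$ is valid at~$\bx$. If~$c_n^\ast(\bx)$ is finite and $\beta_n(\cdot,\bx)$ is continuous there, the worst-case coverage of~$CR_n^\ast$ over~$\mathcal L(\bx)$ equals~$1-\alpha$.
\end{theorem}

For a fixed discrepancy and fixed reference points, the statistic of \cite{LH} is a minimum of finitely many lower semicontinuous functions, so the theorem applies to it. When $\Theta=\{\theta\}$, there is no coupling to choose, and~$c_n^\ast$ is their parameter-dependent critical value. Theorem~\ref{thm:exact} then reduces to their theorem~1, in the conditional form of their theorem~4.

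\begin{remark}
Randomization removes the continuity condition. Use some $c<c_n^\ast(\bx)$ with probability~$\lambda$ and~$c_n^\ast(\bx)$ otherwise. The worst-case coverage is Lipschitz in~$\lambda$, at least~$1-\alpha$ at $\lambda=0$, and below~$1-\alpha$ at $\lambda=1$. It therefore equals~$1-\alpha$ for some~$\lambda$.
\end{remark}

Theorem~\ref{thm:exact} does not by itself show that~$CR_n^\ast$ is informative. Indeed, the proof of proposition~\ref{prop:fail} shows that, for the recommended statistic of \cite{LH} in example~\ref{ex:freq}, $CR_n^\ast$ is the whole parameter space. The next theorem shows that, for the statistic~\eqref{eq:stat}, the exact critical value tends to zero uniformly over all models. From now on, $T_n(\theta)$ denotes that statistic.

\begin{theorem}[Closed-form critical value]\label{thm:closed}
For every~$n$, the region~$CR_n^\dagger$ has set coverage, also conditionally on~$X^{(n)}$, and $CR_n^\dagger\subseteq CR_n$ in every sample. Consequently, $CR_n$ has set coverage, and $c_n^\ast(\bx)\leq\bar c_n$ for all~$\bx$.
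\end{theorem}

The proof, given in the appendix, rests on two observations. First, for a given set~$A$, all parameter values restrict the same frequency~$\hat P_n(A)$. The events on which their inequalities are violated are therefore nested, and no union bound over parameters is needed. Second, the dual transport problem bounds~$T_n(\theta)$ by an integral of violations over the levels of a potential. The set needed at one level can be very complex. However, a cube of side~$2^{-j}$ has to be split only for a range of levels of length at most~$2^{-jp}$, so the sets are simple on average.

\subsection{Consistency}

Inference on a component of~$\theta$ requires excluding whole sets of parameter values. Call a nonempty set $\Theta_0\subseteq\Theta$ \emph{regular} if it carries a compact metrizable topology for which $\theta\mapsto Q_\theta$ is weakly continuous and $\{(\theta,y,x,u):(y,x,u)\in\Gamma(\theta)\}$ is closed in $\Theta_0\times\cY\times\cX\times\cU$. Every singleton is regular. Write $\cP_{\Theta_0}:=\bigcup_{\theta\in\Theta_0}\cP_\theta$.

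\begin{theorem}[Power and maximal consistency]\label{thm:power}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For all $\theta\in\Theta$, $P\in\cP$ and $c\geq0$,
\[
P^{\otimes n}(T_n(\theta)\leq c)\leq\exp\{-n(D_\theta(P)-c)_+^2/2\}.
\]
\item Let~$\Theta_0$ be regular, and let $\mathcal K\subseteq\cP\setminus\cP_{\Theta_0}$ be compact. For all large~$n$, every sample with $\hat P_n\in\mathcal K$ satisfies $CR_n\cap\Theta_0=\varnothing$.
\item Let~$\Theta_0$ be regular, and let the sample be the first~$n$ terms of an infinitely exchangeable sequence. Suppose some tests~$\phi_n$, of level~$\alpha$ under~$P^{\otimes n}$ for all $P\in\cP_{\Theta_0}$, reject with probability tending to one. Then $CR_n\cap\Theta_0=\varnothing$ with probability tending to one.
\end{enumerate}
\end{theorem}

The conclusions carry over to the smaller regions~$CR_n^\ast$ and~$CR_n^\dagger$. By~(i) with $c=\bar c_n$, parameters with $D_\theta(P)/r_n\to\infty$ are excluded with probability tending to one, uniformly over models and distributions. Part~(ii) makes no sampling assumption. For singletons, parts~(ii) and~(iii) give our regions the properties established in theorems~2 and~3 of \cite{LH}, without requiring a continuous discrepancy. The proof of~(iii) follows their use of de Finetti's theorem.

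\medskip\noindent\textbf{Example~\ref{ex:interval} continued:}
The admissible error distributions form a weakly compact set. Hence the set of all pairs~$(b,Q)$ with~$b$ in a compact set is regular. The projection of~$CR_n$ on the slope covers the identified set of slopes in finite samples. Under random sampling, by~(ii), it almost surely excludes any given compact set of other slopes for all large~$n$.

\subsection{Minimax optimality}

The next theorem applies to all regions for which the events $\{\theta\in CR\}$ are measurable, whether or not they are based on optimal transport. Its alternatives are i.i.d.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider example~\ref{ex:budget}, and let
\[
\underline r_n:=\begin{cases} r_n&\text{if }p<d_Y\text{ or }p=d=1,\\ (n\log n)^{-1/(d+1)}&\text{if }p=d_Y=1<d.\end{cases}
\]
In these cases there are $\gamma>0$ and $\eta_n\to0$, depending only on $(p,d_Y,d_X)$, with the following property. For all large~$n$ and every region~$CR$ with set coverage, there are $\theta\in\Theta$ and $P\in\cP$ such that
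\[
D_\theta(P)\geq\gamma\,\underline r_n\qquad\text{and}\qquad P^{\otimes n}(\theta\in CR)\geq1-\alpha-\eta_n.
\]
\end{theorem}

Combined with theorem~\ref{thm:power}(i), this gives $\sup_\bx c_n^\ast(\bx)\geq\gamma\underline r_n/2$ for large~$n$. In the first two cases, the closed form is thus within a constant factor of the largest exact critical value.

The proof constructs many parameters~$\theta_j$ and distributions~$P_j$, such that~$P_j$ violates the model at~$\theta_j$ and satisfies it at the others. Draw~$j$ at random and sample from~$P_j$. Each parameter is then violated so rarely that the violation can be attributed to an unusual latent sample. After a small modification, the resulting sample distribution is compatible with all the~$\theta_j$. A region with set coverage must keep all of them, including the one that is violated.

\begin{remark}
For $p>d$, the rate $r_n=n^{-1/2}$ cannot be improved even under point coverage. In example~\ref{ex:budget}, take $\theta(y,x)=\min(|y|,1/2)$. Under~$P_s$, let $X=0$, let $Y=(1,\ldots,1)$ with probability $1/2+s$, and let $Y=0$ otherwise. Then $P_0\in\cP_\theta$. Every coupling with~$P_s$ gives probability at least~$s$ to $\{Y\neq0,\,U<1/2\}$, so $D_\theta(P_s)\geq2^{-p}s$. By Pinsker's inequality, $P_s^{\otimes n}$ is within~$s\sqrt{2n}$ of~$P_0^{\otimes n}$ in total variation.
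\end{remark}

The slow rates are due to the combination of set coverage and dependent selection. Let $s_n$ equal $n^{-p/d}$, $n^{-1/2}\log n$ or $n^{-1/2}$ according as $p<d/2$, $p=d/2$ or $p>d/2$. Then $s_n=o(\underline r_n)$ in every case of theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:bench}
There is a constant~$C$, depending only on~$(d,p)$, such that, for $n\geq2$, the region $\{\theta:T_n(\theta)\leq Cs_n/\alpha\}$ has the following properties. \textnormal{(a)} If $d_X=0$, it covers the identified set with probability at least~$1-\alpha$ under i.i.d.\ sampling. \textnormal{(b)} If $p=1$, it has point coverage under unrestricted selection.
\end{proposition}

\section{Refinements}\label{sec:refine}

\subsection{Root-$n$ power}

The rate~$r_n$ is a worst case. The smaller region~$CR_n^\dagger$ detects violations of any fixed inequality at the parametric rate, in every dimension.

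\begin{proposition}\label{prop:rootn}
For all~$\theta$, $P$ and dyadic~$A$,
\[
P^{\otimes n}(\theta\in CR_n^\dagger)\leq\exp\{-n(V_\theta(A;P)-\tau_n(A))_+^2/2\}.
\]
If $P\notin\cP_\theta$, then $V_\theta(A;P)>0$ for some dyadic~$A$.
\end{proposition}

Despite its stronger guarantee, $CR_n^\dagger$ can be much smaller than the exact region of \cite{LH}.

\begin{example}[Optional disclosure]
Let $U=(U^1,U^2)$ be uniform on $[0,1]\times[0,1]^m$, with $m\geq5$, and let $\Theta=[0,1]$. The outcome $Y^1=1$ is allowed if $U^1\leq\theta$, the outcome $Y^1=0$ is allowed if $U^1\geq\theta$, and $Y^2\in\{0,U^2\}$. Suppose the~$Y_i^1$ are i.i.d.\ Bernoulli$(\theta_0)$ and every~$Y_i^2$ is zero. The dyadic sets $\{y^1\geq1/2\}$ and $\{y^1\leq1/2\}$ confine~$CR_n^\dagger$ to an interval of length~$O(n^{-1/2})$.

Now apply the test of \cite{LH}, with i.i.d.\ reference points and squared Euclidean distance in the outcome space. Its statistic is at most $|\theta-\theta_0|+O_P(n^{-1/2})$, uniformly in~$\theta$. Its critical value must allow for the selection $Y^2=U^2$. Let $(n+1)(2\rho)^m=1/2$. A draw of~$U^2$ lies at distance at least~$\rho$ from zero and from all reference points with probability at least~$1/2$, so the critical value is at least~$\rho^2/4$ for large~$n$. With probability tending to one, their region therefore contains an interval whose length is of order~$n^{-2/m}$.
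\end{example}

\subsection{Discretized latent variables}

Set coverage is preserved when~$T_n(\theta)$ is replaced by any lower bound. For instance, partition~$\cU$ into finitely many cells, give each cell its $Q_\theta$-probability, and use the infimum of~$\delta$ over the cell as the cost. The resulting bound is the value of a finite linear program. Likewise, $CR_n^\dagger$ may be implemented with any finite list of dyadic sets. The list may depend on~$\theta$ and on the data, because theorem~\ref{thm:closed} controls all the inequalities at once.

\section*{Discussion}

We have shown that the identified set of an incomplete model can be covered in finite samples with no restriction on selection or on the parameter space, and we have measured the resulting loss of power. The results have limits. The exact critical value is a characterization, and we offer no general algorithm for it. The closed form is conservative, and particular models may admit much smaller critical values. We have not determined the optimal rate when $p>1$ and $d_Y\leq p\leq d$, and a factor $(\log n)^{1/(d+1)}$ separates our bounds when $p=d_Y=1<d$.

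\appendix

\section{Proofs of results in the main text}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
For each~$\theta$, the fractional parts $\{\theta Y_i\}$ are i.i.d.\ uniform, so $\Theta_I=\Theta$. Given reference points $\tilde u_1,\ldots,\tilde u_n$, define on~$[0,1]^n$
\[
\Psi(u):=\min_\sigma\frac{12}{n}\sum_{i=1}^n(u_i-\tilde u_{\sigma(i)})^2,
\]
where~$\sigma$ ranges over permutations. The recommended discrepancy of \cite{LH} is the squared distance in the latent space divided by the variance of~$U$. Their statistic is therefore almost surely $\Psi(\{\theta Y_1\},\ldots,\{\theta Y_n\})$. Their parameter-free critical value~$c^0$ is the $1-\alpha$ quantile of~$\Psi$ under the uniform distribution.

As a minimum of finitely many nonconstant polynomials, $\Psi$ is continuous and has Lebesgue-null level sets. Thus $\{\Psi>c^0\}$ is open and has measure $\alpha>0$. Almost surely, $1,Y_1,\ldots,Y_n$ are linearly independent over~$\mathbb Q$. By Kronecker's theorem, the vectors $(\{\theta Y_i\})_{i\leq n}$, $\theta\in\Theta$, are then dense in~$[0,1]^n$. Hence some~$\theta$ lies outside the parameter-free region. The exact region is a subset of that region (their section~2.2.2).
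\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1: the left side of~\eqref{eq:exact} is at least the right side.}
Let $P^{(n)}\in\mathcal L(\bx)$ have nonempty identified set~$\Theta_I$. By lemma~\ref{lem:lindelof}, there is a countable $S_\infty\subseteq\Theta_I$ such that
\begin{equation}\label{eq:countable}
\sup_{\theta\in\Theta_I}T_n(\theta)=\sup_{\theta\in S_\infty}T_n(\theta)\quad\text{in every sample.}
\end{equation}
Let $S\subseteq S_\infty$ be finite and nonempty. Draw~$Y^{(n)}$ from~$P^{(n)}$. For each $\theta\in S$, draw~$\tilde U_\theta$ from its conditional distribution given~$Y^{(n)}$ under the coupling of definition~\ref{def:id}. Then $Y^{(n)}\in\tilde\cY_S$ almost surely. We have thus built a joint latent sample with $\max_{\theta\in S}T_n(\theta)\leq\tilde T_n(S)$, so that $P^{(n)}(\max_{\theta\in S}T_n(\theta)>c)\leq\beta_n(c,\bx)$. Let~$S$ increase to~$S_\infty$.

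\emph{Step 2: the reverse inequality.}
Take a joint latent sample. Let~$B_0$ be the closed set of pairs $((\tilde u_\theta)_{\theta\in S},\by)$ with $\by\in\tilde\cY_S$, and let~$B_1$ be its Borel subset on which $\max_{\theta\in S}T_n(\theta;\by,\bx)>c$. By the Jankov--von Neumann theorem \citep[theorems~18.1 and~21.10]{Kechris}, a Borel subset of a product of Polish spaces has a universally measurable projection, on which it admits a universally measurable selection. The projection of~$B_1$ is the event $\{\tilde T_n(S)>c\}$. Select~$Y^{(n)}$ from~$B_1$ on this event and from~$B_0$ otherwise. The resulting distribution belongs to~$\mathcal L(\bx)$, and its identified set contains~$S$. Under it, $\max_{\theta\in S}T_n(\theta)>c$ with probability $\mathbb P(\tilde T_n(S)>c)$. This proves~\eqref{eq:exact}.

\emph{Step 3: random covariates.}
Let~$P^{(n)}$ be arbitrary with $\Theta_I\neq\varnothing$, and choose~$S_\infty$ as in~\eqref{eq:countable}. Let~$P_\bx$ be the conditional distribution of the sample given $X^{(n)}=\bx$. Conditioning the countably many couplings on~$X^{(n)}$ shows that $S_\infty\subseteq\Theta_I(P_\bx)$ for almost every~$\bx$. For such~$\bx$, \eqref{eq:exact} and~\eqref{eq:countable} give
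\[
P_\bx\Big(\sup_{\theta\in\Theta_I}T_n(\theta)>c\Big)\leq\beta_n(c,\bx)\leq\alpha\quad\text{for all }c>c_n^\ast(\bx).
\]
Hence the conditional $1-\alpha$ quantile of $\sup_{\Theta_I}T_n$ is at most~$c_n^\ast(\bx)$, which is conditional set coverage. Since this quantile is measurable in~$\bx$, unconditional set coverage follows.

Finally, $\beta_n(c,\bx)>\alpha$ for $c<c_n^\ast(\bx)$ and $\beta_n(c,\bx)\leq\alpha$ for $c>c_n^\ast(\bx)$. With~\eqref{eq:exact}, this gives the last two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Fix~$P^{(n)}$ with $\Theta_I\neq\varnothing$, and a dyadic set~$A$. Since~$A$ is compact, the set $F_\theta:=\{v:G_\theta(v)\cap A\neq\varnothing\}$ is closed. By Fatou's lemma,
\[
\nu_\theta(\bx):=\frac1n\sum_{i=1}^nQ_\theta\{u:(u,x_i)\in F_\theta\}
\]
is upper semicontinuous in~$\bx$. Lemma~\ref{lem:lindelof} gives a countable $S_A\subseteq\Theta_I$ with $\inf_{\Theta_I}\nu_\theta=\inf_{S_A}\nu_\theta$ everywhere. Since $V_\theta(A;\hat P_n)=\hat P_n(A)-\nu_\theta(X^{(n)})$, the event that some $\theta\in\Theta_I$ violates the inequality indexed by~$A$ is
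\[
E_A:=\bigcup_{\theta\in S_A}\big\{\hat P_n(A)>\nu_\theta(X^{(n)})+\tau_n(A)\big\}.
\]

For $\theta\in S_A$, the coupling of definition~\ref{def:id} gives $1\{W_i\in A\}\leq1\{(U_i,X_i)\in F_\theta\}$. Given~$X^{(n)}$, the latter indicators are independent, and their average has mean~$\nu_\theta(X^{(n)})$. By Hoeffding's inequality, each event in the union has conditional probability at most $\exp(-2n\tau_n(A)^2)=\alpha3^{-\ell(A)}$. For almost every~$\bx$, this holds for all $\theta\in S_A$ at once. Given $X^{(n)}=\bx$, these events are nested. Therefore
\[
P^{(n)}(E_A\mid X^{(n)})\leq\alpha3^{-\ell(A)}\quad\text{almost surely.}
\]

If labels are drawn independently and uniformly, a given finite labeled tree with~$\ell$ nodes arises with probability~$3^{-\ell}$. Hence $\sum_A3^{-\ell(A)}\leq1$, and a union bound over~$A$ proves that~$CR_n^\dagger$ has conditional set coverage.

Lemma~\ref{lem:tree}, with $P=\hat P_n$, $a=\log(1/\alpha)/(2n)$ and $b=(\log3)/(2n)$, gives $CR_n^\dagger\subseteq CR_n$. Then~\eqref{eq:exact} gives $\beta_n(\bar c_n,\bx)\leq\alpha$, so that $c_n^\ast(\bx)\leq\bar c_n$.
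\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(i) Let~$(f,h)$ be a dual pair as in lemma~\ref{lem:dual}. Then~$T_n(\theta)$ is at least the average of the variables $f(W_i)-\int h(u,X_i)\,dQ_\theta(u)$. These are i.i.d.\ with values in~$[-1,1]$, and their mean can be made arbitrarily close to~$D_\theta(P)$ by the choice of~$(f,h)$. Apply Hoeffding's inequality.

(ii) By lemma~\ref{lem:lsc}(b) and compactness of~$\mathcal K$, the infimum of~$D_\theta(P)$ over $\Theta_0\times\mathcal K$ is positive. It exceeds~$\bar c_n$ for large~$n$.

(iii) By de Finetti's theorem, $P^{(n)}=\int P^{\otimes n}\,d\Lambda(P)$ for all~$n$ and some probability~$\Lambda$ on~$\cP$. The set~$\cP_{\Theta_0}$ is closed by lemma~\ref{lem:lsc}. The rejection probability of~$\phi_n$ is at most $1-(1-\alpha)\Lambda(\cP_{\Theta_0})$, so $\Lambda(\cP_{\Theta_0})=0$.

Let~$O_n$ be the interior of $\{P:\inf_{\Theta_0}D_\theta(P)>\bar c_n\}$. If $P\notin\cP_{\Theta_0}$, lemma~\ref{lem:lsc}(b) shows that $\inf_{\Theta_0}D_\theta$ is bounded away from zero on a neighborhood of~$P$. Thus~$O_n$ contains a fixed neighborhood of~$P$ for large~$n$, and $P^{\otimes n}(\hat P_n\in O_n)\to1$. By dominated convergence, $P^{(n)}(\hat P_n\in O_n)\to1$. On this event, $CR_n\cap\Theta_0=\varnothing$.
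\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct the objects required by lemma~\ref{lem:mixture} and bound the criterion with lemma~\ref{lem:budget}. Steps~1 to~4 treat the cases $p<d_Y$ and $p=d_Y=1<d$. Write $k=d_Y$, and let~$J$ be a positive integer to be chosen in step~4.

\emph{Step 1: outcomes.}
We find points $z_i\in[1/2,1]^k$, $0\leq i<2^{kJ}$, and a constant $c_0\in(0,4^{-p}]$ independent of~$J$, such that
\begin{equation}\label{eq:sites}
|z_i-z_{i'}|^p\geq c_0\big(2^{-Jp}+|i-i'|2^{-kJ}\big)\quad\text{for }i\neq i'.
\end{equation}
If $p=k=1$, take $z_i=1/2+i2^{-J-1}$ and $c_0=1/4$. If $p<k$, let $\lambda:=2^{-k/p}<1/2$. Identify the digits of~$i$ in base~$2^k$, most significant first, with vectors $\omega_1,\ldots,\omega_J\in\{0,1\}^k$, and put
\[
z_i:=\tfrac12(1,\ldots,1)+\tfrac14\sum_{j=1}^J(2^{-j}+\lambda^j)\,\omega_j.
\]
Suppose~$i$ and~$i'$ first differ in digit~$j$. In a coordinate where that digit differs, we find
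\[
4|z_i-z_{i'}|\geq2^{-j}+\lambda^j-\sum_{l=j+1}^J(2^{-l}+\lambda^l)\geq2^{-J}+(1-2\lambda)\lambda^j.
\]
Also, $|i-i'|2^{-kJ}\leq2^{k}2^{-kj}=2^k\lambda^{jp}$. Since $(s+t)^p\geq s^p+t^p$ for $s,t\geq0$, inequality~\eqref{eq:sites} holds with $c_0=4^{-p}2^{-k}(1-2\lambda)^p$.

\emph{Step 2: costs and distributions.}
Write $2^{kJ}=KM$, with powers of two $K\geq4$ and $M\geq16$. The Varshamov--Gilbert bound \citep[lemma~2.9]{Tsy} provides, for $m\geq8$, at least~$2^{m/8}$ binary words of length~$m$ at mutual Hamming distance at least~$m/8$. Apply it with $m=M/2$, letting each letter select one element from a pair. We obtain subsets $S_1,\ldots,S_N$ of $\{0,\ldots,M-1\}$, each with~$M/2$ elements, such that $N\geq2^{M/16}$ and any two share at most a fraction~$7/8$ of their elements. Define
\[
\psi_j(0):=0,\qquad\psi_j(z_{bM+i}):=\frac{b-1+1\{i\in S_j\}}{K}\quad(1\leq b<K,\ 0\leq i<M).
\]

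Let $a:=1/(8K)$. Under~$P_j$, draw $B\in\{0,\ldots,K-1\}$, with probability $(1-a)/K$ for each value below~$K/2$ and $(1+a)/K$ for each other value. Set $Y=0$ if $B=0$. Otherwise set $Y=z_{BM+i}$, with~$i$ uniform on~$S_j$. Define~$R_j$ in the same way, with~$B$ uniform. Then $\int(dP_j/dR_j)^2dR_j=1+a^2$. Under both distributions $\psi_j(Y)=B/K$, so~$R_j$ is $j$-affordable in the sense of appendix~\ref{sec:lemmas}. For $1\leq l<K$,
\[
P_j(B\geq l)=1-l/K+e_l,\qquad e_l:=a\min(l,K-l)/K\leq a/2.
\]
If $j'\neq j$, then $\psi_{j'}(Y)\leq B/K$. Given $B=l$, we have $\psi_{j'}(Y)<l/K$ with probability at least~$1/8$. Hence
\[
P_j(\psi_{j'}\geq l/K)\leq1-\frac lK+\frac a2-\frac{1-a}{8K}\leq1-\frac lK,
\]
and~$P_j$ is $j'$-affordable.

\emph{Step 3: parameters.}
Let $\cX_0:=\{0,2^{-J},\ldots,1-2^{-J}\}^{d_X}$, which has $H=2^{Jd_X}$ points. Put $\kappa:=\max(1,2^{Jp}/K)$ and $L:=2\kappa/c_0$. For a map $\bj:\cX_0\to\{1,\ldots,N\}$, define
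\[
\theta_\bj(w):=\max_{i\geq M,\ x\in\cX_0}\big(\psi_{\bj(x)}(z_i)-L|w-(z_i,x)|^p\big)_+.
\]
This function is Lipschitz with values in~$[0,1]$. It vanishes when $y=0$ because $L\geq2^p$. Thus $\theta_\bj\in\Theta$. For $i\neq i'$ and any $j,j'$, the definition of the costs and~\eqref{eq:sites} give
\[
|\psi_j(z_i)-\psi_{j'}(z_{i'})|\leq2/K+|i-i'|2^{-kJ}\leq L|z_i-z_{i'}|^p.
\]
For $i=i'$ and distinct $x,x'\in\cX_0$, the left side is at most $1/K\leq L|x-x'|^p$. It follows that $\theta_\bj(z_i,x)=\psi_{\bj(x)}(z_i)$. By the definition of~$\theta_\bj$, we then have $\theta_\bj(w)-\theta_\bj(w')\leq L|w-w'|^p$ for all~$w'$, whenever $w=(z_i,x)$ or $w=(0,x)$ with $i\geq M$ and $x\in\cX_0$.

Under the distribution~$P_\bj$ of lemma~\ref{lem:mixture}, $\theta_\bj(W)$ is distributed as~$B/K$. For $(l-1)/K\leq t<l/K$, this gives $P_\bj(\theta_\bj>t)-(1-t)=e_l-(l/K-t)$. Since $e_l\geq a/4$ for $K/4\leq l\leq3K/4$, lemma~\ref{lem:budget} yields
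\begin{equation}\label{eq:sep}
D_{\theta_\bj}(P_\bj)\geq\frac1L\sum_{l=1}^{K-1}\frac{e_l^2}{2}\geq\frac{Ka^2}{64L}=\frac{c_0}{2^{13}\max(K,2^{Jp})}.
\end{equation}

\emph{Step 4: choice of $J$, $K$ and $M$.}
If $n\leq K^2HM$, then $na^2/H\leq M/64$. The error term in lemma~\ref{lem:mixture} is then at most
\begin{equation}\label{eq:err}
2He^{M/128}2^{-M/32}\leq2H2^{-M/64}.
\end{equation}

If $p<k$, take $J=\lceil(\log_2n)/(d+p)\rceil$ and $K=2^{\lceil Jp\rceil}$. Then $K^2HM=K2^{Jd}\geq n$. Since $M\geq2^{J(k-p)-1}$, the bound~\eqref{eq:err} tends to zero. The bound~\eqref{eq:sep} is at least a constant times~$n^{-p/(d+p)}$.

If $p=k=1<d$, let~$J$ be the smallest positive integer with $2^{J(d+1)}\geq128dJn$, and let~$M$ be the power of two in $[64dJ,128dJ)$. Then $K^2HM=2^{J(d+1)}/M\geq n$, and~\eqref{eq:err} is at most~$2^{1-J}$. The bound~\eqref{eq:sep} is a constant times~$2^{-J}$. By minimality of~$J$, this is at least a constant times $(n\log n)^{-1/(d+1)}$.

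In both cases $K\geq4$ and $M\geq16$ for large~$n$, and lemma~\ref{lem:mixture} gives the result.

\emph{Step 5: the case $p=d=1$.}
Here $H=1$. Let $N:=\lceil n^{1/5}\rceil$ and $a:=\sqrt{\log n/(10n)}$, so that $a\leq1/(16N^2)$ for large~$n$. For $j\leq N$, define
\[
\xi_j:=\frac12+\frac{j}{8N},\qquad\theta_j(y)=\psi_j(y):=(1-4|y-\xi_j|)_+^2.
\]
Let~$R_j$ be the distribution of $\xi_j+Z/4$, where~$Z$ has density $(1-|z|)_+$. Then~$\psi_j$ is uniform under~$R_j$, so~$R_j$ is $j$-affordable. Let $dP_j/dR_j:=1+a\,\mathrm{sign}(\psi_j-1/2)$, which has second moment $1+a^2$.

Put $F(\Delta,r):=\mathbb P(|Z-\Delta|<r)$. For $0\leq\Delta\leq1/2$ and $0\leq r\leq1$,
\[
-\partial_\Delta F(\Delta,r)=\min(1,r+\Delta)-|r-\Delta|\geq\min(r,\Delta)\geq r\Delta.
\]
Since $F(0,r)\leq2r$, integration gives $F(\Delta,r)\leq(1-\Delta^2/4)F(0,r)$. For $j'\neq j$, take $\Delta=4|\xi_j-\xi_{j'}|\in[1/(2N),1/2]$ and $r=1-\sqrt t$, so that $F(0,r)=1-t$. Then
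\[
P_j(\psi_{j'}>t)\leq(1+a)F(\Delta,r)\leq(1+a)\Big(1-\frac1{16N^2}\Big)(1-t)\leq1-t.
\]
Thus~$P_j$ is $j'$-affordable, and lemma~\ref{lem:mixture} applies with error term at most~$2n^{-1/20}$. Finally, $\theta_j$ is $8$-Lipschitz and $P_j(\theta_j>t)-(1-t)=a\min(t,1-t)$. Lemma~\ref{lem:budget} gives $D_{\theta_j}(P_j)\geq a/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
By Markov's inequality, it suffices to bound the expectations of $\sup_{\Theta_I}T_n(\theta)$ in~(a), and of~$T_n(\theta)$ in~(b), by~$Cs_n$.

(a) Let $P\in\cP_\theta$. Glue a coupling that rationalizes~$P$ to an optimal coupling of~$P$ and~$\hat P_n$. This gives $T_n(\theta)\leq\mathcal W_p^p(\hat P_n,P)$, where~$\mathcal W_p$ is the Wasserstein distance, and the bound is free of~$\theta$. Theorem~1 of \cite{FG} implies $\mathbb E\,\mathcal W_p^p(\hat P_n,P)\leq Cs_n$ for all~$P$ on~$\I$.

(b) Let $\theta\in\Theta_I$. For $g:\I\to[0,1]$ continuous, write $\bar g(v):=\max_{G_\theta(v)}g$, with $\max\varnothing:=0$. When $p=1$, the function~$g$ associated with a dual pair~$(f,h)$ in~\eqref{eq:g} is $1$-Lipschitz, and satisfies $f\leq g\leq1$ and $\bar g\leq h$. Under the coupling of definition~\ref{def:id}, it follows that
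\[
T_n(\theta)\leq\sup_g\frac1n\sum_{i=1}^n\Big(\bar g(U_i,X_i)-\int\bar g(u,X_i)\,dQ_\theta(u)\Big),
\]
where~$g$ ranges over $1$-Lipschitz maps from~$\I$ to~$[0,1]$. This class has log-covering numbers~$O(t^{-d})$ at radius~$t$ in the supremum norm \citep[theorem~2.7.1]{VW}, and $g\mapsto\bar g$ does not increase that distance. Given~$X^{(n)}$, the summands are independent and centered. Dudley's entropy bound \citep[corollary~2.2.8]{VW}, applied to an $\varepsilon$-net, gives
\[
\mathbb E\,T_n(\theta)\leq C\Big(\varepsilon+n^{-1/2}\int_{\varepsilon/2}^1t^{-d/2}dt\Big).
\]
Take $\varepsilon=n^{-1/d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rootn}]
Under~$P^{\otimes n}$, the variable $V_\theta(A;\hat P_n)$ is an average of i.i.d.\ terms in~$[-1,1]$ with mean $V_\theta(A;P)$. Hoeffding's inequality gives the bound. If $V_\theta(A;P)\leq0$ for all dyadic~$A$, then lemma~\ref{lem:tree} with $a=b=0$ gives $D_\theta(P)=0$, so that $P\in\cP_\theta$.
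\end{proof}

\section{Lemmas required for the proofs}\label{sec:lemmas}

\begin{lemma}\label{lem:lindelof}
Every nonempty family of real lower semicontinuous functions on a separable metric space has a countable subfamily with the same pointwise supremum.
\end{lemma}

\begin{proof}
For each rational~$q$, the union of the open sets $\{f>q\}$ is the union of countably many of them, by the Lindel\"of property. Collect the corresponding functions over all~$q$.
\end{proof}

The next two lemmas use Kantorovich duality \citep[theorem~1.3]{Villani}. On Polish spaces, with a nonnegative lower semicontinuous cost~$\delta$, the minimal transport cost between~$\mu$ and~$P$ is attained. It equals the supremum of $\int f\,dP-\int h\,d\mu$ over bounded continuous functions with $f(w)-h(v)\leq\delta(v,w)$.

\begin{lemma}\label{lem:lsc}
\textnormal{(a)} The functions $\delta(\cdot,\cdot;\theta)$ and~$D_\theta$ are lower semicontinuous, and $D_\theta(P)=0$ if and only if $P\in\cP_\theta$. \textnormal{(b)} If~$\Theta_0$ is regular, $\theta_m\in\Theta_0$, $P_m\to P$ in~$\cP$ and $D_{\theta_m}(P_m)\to0$, then $P\in\cP_{\Theta_0}$.
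\end{lemma}

\begin{proof}
Let~$\Theta_0$ be regular. Take the closure of $\{(\theta,y,x,u):(y,x,u)\in\Gamma(\theta)\}$ in $\Theta_0\times\I\times\cU$, and define~$G'$, $\delta'$ and~$D'$ with its sections in place of~$\bar\Gamma(\theta)$. Then $\delta'\leq\delta$, with equality if~$\Theta_0$ is a singleton.

The function $\delta'\leq1$ is jointly lower semicontinuous. Indeed, suppose $(v_m,w_m,\theta_m)\to(v,w,\theta)$ and $\delta'(v_m,w_m;\theta_m)\to s<1$. Points of $G'_{\theta_m}(v_m)$ nearest to~$w_m$ have a cluster point in the compact set~$\I$. It belongs to~$G'_\theta(v)$, so $\delta'(v,w;\theta)\leq s$.

By regularity, for $(y,x')\in\cY\times\cX$, we have $\delta'((u,x),(y,x');\theta)=0$ exactly when $x'=x$ and $(y,x,u)\in\Gamma(\theta)$. Since the minimum is attained, $D'_\theta(P)=0$ is equivalent to $P\in\cP_\theta$, as in proposition~1 of \cite{LH}.

Now let $(\theta_m,P_m)\to(\theta,P)$. Optimal couplings for $D'_{\theta_m}(P_m)$ have convergent marginals. They are therefore tight, and their limit points belong to $\mathcal M(Q_\theta\times P_X,P)$. The portmanteau theorem gives $D'_\theta(P)\leq\liminf D'_{\theta_m}(P_m)$. For singletons, this completes the proof of~(a). For~(b), pass to a subsequence along which~$\theta_m$ converges, and use $D'\leq D$.
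\end{proof}

\begin{lemma}\label{lem:dual}
Call~$(f,h)$ a dual pair if $f:\I\to[0,1]$ and $h:\cU\times\cX\to[0,1]$ are continuous and $f(w)-h(v)\leq\delta(v,w;\theta)$ for all~$v,w$. Then~$D_\theta(P)$ is the supremum of $\int f\,dP-\int h\,d(Q_\theta\times P_X)$ over dual pairs.
\end{lemma}

\begin{proof}
Apply Kantorovich duality, viewing~$P$ as a measure on~$\I$. Subtract a common constant from a feasible pair so that $\max f=1$. Then $h\geq0$, because $\delta\leq1$. Replacing~$f$ by~$f_+$ and~$h$ by $\min(h,1)$ preserves feasibility, because $\delta\geq0$, and does not decrease the objective.
\end{proof}

\begin{lemma}[From dyadic inequalities to transport]\label{lem:tree}
Let $a,b\geq0$, and suppose that $V_\theta(A;P)\leq\sqrt{a+b\,\ell(A)}$ for every dyadic set~$A$. Then, for every integer $J\geq0$,
\[
D_\theta(P)\leq2^{-Jp}+\Big(a+b+2^db\sum_{j=0}^{J-1}2^{j(d-p)}\Big)^{1/2}.
\]
\end{lemma}

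\begin{proof}
Write $\mu:=Q_\theta\times P_X$ and $\varepsilon:=2^{-Jp}$. Fix a dual pair~$(f,h)$, and define the continuous function
\begin{equation}\label{eq:g}
g(w'):=\max_{w\in\I}\{f(w)-|w-w'|^p\}.
\end{equation}
If $w'\in G_\theta(v)$, then $\delta(v,w;\theta)\leq|w-w'|^p$ for all~$w$. Therefore
\begin{equation}\label{eq:gh}
g(w')\leq h(v)\quad\text{whenever }w'\in G_\theta(v).
\end{equation}

For $t\in(0,1]$, build a labeled tree as follows. Label a cube~$C$ ``out'' if $\max_Cf<t+\varepsilon$. Failing that, label it ``in'' if $\min_Cg\geq t$. Otherwise split it. A cube is split only if~$t$ belongs to the interval
\[
I_C:=\big(\min_Cg,\ \max_Cf-\varepsilon\big].
\]
If~$C$ has side~$2^{-j}$, then $\max_Cf-\min_Cg\leq2^{-jp}$ by~\eqref{eq:g}. Hence~$I_C$ has length at most~$2^{-jp}$, and it is empty when $j\geq J$. In particular, the tree is finite.

Let~$A_t$ be the dyadic set of this tree, and let $m(t):=\sum_C1\{t\in I_C\}$, where the sum is over all dyadic cubes. Since the leaves cover~$\I$ and there are~$2^{jd}$ cubes of side~$2^{-j}$, we have
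\[
\{f\geq t+\varepsilon\}\subseteq A_t\subseteq\{g\geq t\},\qquad
\ell(A_t)\leq1+2^dm(t),\qquad
\int_0^1m(t)\,dt\leq\sum_{j=0}^{J-1}2^{j(d-p)}.
\]
By~\eqref{eq:gh}, $G_\theta(v)\cap A_t\neq\varnothing$ implies $h(v)\geq t$. The hypothesis thus gives
\[
P(f\geq t+\varepsilon)\leq P(A_t)\leq\mu(h\geq t)+\sqrt{a+b+2^db\,m(t)}.
\]
Integrate over $t\in(0,1]$ and use Jensen's inequality to obtain
\[
\int f\,dP-\varepsilon\leq\int h\,d\mu+\Big(a+b+2^db\int_0^1m(t)\,dt\Big)^{1/2}.
\]
The result follows from lemma~\ref{lem:dual}.
\end{proof}

The last two lemmas concern example~\ref{ex:budget}.

\begin{lemma}\label{lem:budget}
Suppose $\theta(w)-\theta(w')\leq L|w-w'|^p$ for all $w'\in\I$ and all~$w$ in a set of $P$-probability one. Then
\[
D_\theta(P)\geq\frac1L\int_0^1\big(P(\theta>t)-(1-t)\big)_+dt.
\]
\end{lemma}

\begin{proof}
The set $G_\theta(u,x)$ is nonempty, and its elements satisfy $\theta(w')\leq u$. Hence, for $P$-almost all~$w$,
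\[
L\,\delta((u,x),w;\theta)\geq(\theta(w)-u)_+=\int_0^11\{u\leq t<\theta(w)\}\,dt.
\]
Under any coupling, the event $\{U\leq t<\theta(W)\}$ has probability at least $(P(\theta>t)-(1-t))_+$.
\end{proof}

Let $\cY_0\subseteq\cY$ be a Borel set containing~$0$, and let $\psi_1,\ldots,\psi_N:\cY_0\to[0,1]$ be Borel functions that vanish at~$0$. Call a distribution~$R$ on~$\cY_0$ \emph{$j$-affordable} if $R(\psi_j>t)\leq1-t$ for all $t\in[0,1]$. By the quantile coupling, $Y\sim R$ can then be coupled with a uniform~$U$ so that $\psi_j(Y)\leq U$.

\begin{lemma}[A mixture compatible with all parameters]\label{lem:mixture}
For each $j\leq N$, let $P_j\ll R_j$ be distributions on~$\cY_0$ such that~$R_j$ is $j$-affordable, $P_j$ is $j'$-affordable for all $j'\neq j$, and $\int(dP_j/dR_j)^2dR_j\leq1+a^2$. Let $\cX_0\subseteq\cX$ have~$H$ points. For each map $\bj:\cX_0\to\{1,\ldots,N\}$, suppose that $\theta_\bj\in\Theta$ satisfies $\theta_\bj(y,x)=\psi_{\bj(x)}(y)$ on $\cY_0\times\cX_0$. Under~$P_\bj$, let~$X$ be uniform on~$\cX_0$, and let $Y\sim P_{\bj(x)}$ given $X=x$. Then every region~$CR$ with set coverage satisfies
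\[
\max_\bj P_\bj^{\otimes n}(\theta_\bj\in CR)\geq1-\alpha-2H\sqrt{e^{na^2/H}/N}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon:=\sqrt{e^{na^2/H}/N}$. We may assume $\varepsilon<1$.

\emph{Step 1: one covariate value.}
For $m\geq1$, define the sub-probability measure
\[
\mu_m:=\frac{1-\varepsilon}{N}\sum_{j=1}^N\big(P_j^{\otimes m}\wedge\varepsilon NR_j^{\otimes m}\big),
\]
where~$\wedge$ denotes the minimum of densities. Let~$P_m^\ast$ be~$\mu_m$ with its missing mass placed at $(0,\ldots,0)$. By Markov's inequality, the likelihood ratio of~$P_j^{\otimes m}$ to~$R_j^{\otimes m}$ exceeds~$\varepsilon N$ with $P_j^{\otimes m}$-probability at most $(1+a^2)^m/(\varepsilon N)$. Both~$P_m^\ast$ and $\bar P_m:=N^{-1}\sum_jP_j^{\otimes m}$ are at least~$\mu_m$. Their total variation distance is therefore bounded by the missing mass:
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_m^\ast,\bar P_m)\leq\varepsilon+\frac{(1+a^2)^m}{\varepsilon N}.
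\end{equation}

Fix $l\leq N$. We have $\mu_m\leq\sigma_l$, where
\[
\sigma_l:=\frac{1-\varepsilon}{N}\sum_{j\neq l}P_j^{\otimes m}+\Big(\varepsilon+\frac{1-\varepsilon}{N}\Big)R_l^{\otimes m}.
\]
This probability is a mixture of products of $l$-affordable distributions. Hence $Y^{(m)}\sim\sigma_l$ can be coupled with i.i.d.\ uniform variables so that $\psi_l(Y_i)\leq U_i$ for all~$i$. Keep~$Y^{(m)}$ with probability $(d\mu_m/d\sigma_l)(Y^{(m)})$, and otherwise replace it by $(0,\ldots,0)$, leaving the~$U_i$ unchanged. The new outcome vector has distribution~$P_m^\ast$, which does not depend on~$l$, and it still satisfies $\psi_l(Y_i)\leq U_i$.

\emph{Step 2: the full sample.}
Define~$P^\ast$ as follows. Draw $X_1,\ldots,X_n$ i.i.d.\ uniform on~$\cX_0$, and let~$n_x$ be the number of units with covariate~$x$. Draw their outcomes from~$P^\ast_{n_x}$, independently across~$x$. For any~$\bj$, apply the coupling of step~1 with $l=\bj(x)$ in each group, independently across groups. Given the covariates, the latent variables are then i.i.d.\ uniform. Thus $\theta_\bj\in\Theta_I(P^\ast)$ for every~$\bj$. By set coverage, the event $E:=\{\theta_\bj\in CR\text{ for all }\bj\}$ satisfies $P^\ast(E)\geq1-\alpha$.

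Let~$\bar P$ be the average of~$P_\bj^{\otimes n}$ over all maps~$\bj$. It is generated like~$P^\ast$, with~$\bar P_{n_x}$ in place of~$P^\ast_{n_x}$. Since~$n_x$ is binomial, $\mathbb E(1+a^2)^{n_x}=(1+a^2/H)^n\leq e^{na^2/H}$. Summing~\eqref{eq:tv} over groups and taking expectations gives
\[
\mathrm{TV}(P^\ast,\bar P)\leq H\Big(\varepsilon+\frac{e^{na^2/H}}{\varepsilon N}\Big)=2H\varepsilon.
\]
Hence $P_\bj^{\otimes n}(E)\geq1-\alpha-2H\varepsilon$ for some~$\bj$, and~$E$ implies $\theta_\bj\in CR$.
\end{proof}

\end{document}
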